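\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ltl}{\textup{LTL}}
\newcommand{\mtl}{\textup{MTL}}
\newcommand{\tptl}{\textup{TPTL}}
\newcommand{\fltl}{\textup{FreezeLTL}}
\newcommand{\ptime}{\textup{P}}
\newcommand{\pspace}{\textup{PSPACE}}
\newcommand{\aexp}{\textup{AEXP(poly)}}
\newcommand{\U}{\mathbin{\textup{U}}}
\newcommand{\F}{\textup{F}}
\newcommand{\G}{\textup{G}}
\newcommand{\X}{\textup{X}}
\newcommand{\true}{\textup{true}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\fm}[1]{\mathsf{#1}}
\newcommand{\st}[2]{{\downarrow}^{#1}_{#2}}
\newcommand{\ts}[2]{{\uparrow}^{#1}_{#2}}

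\title{Path Checking for TPTL over Data Words with Several Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Feng, Lohrey and Quaas proved that path checking for timed propositional
temporal logic ($\tptl$) is $\pspace$-complete over periodic data words in
which each repetition of the period adds one common offset to all data values.
We ask what happens if every position of the period has its own offset, as in
the run of a loop that updates several counters. For numbers encoded in binary,
the answer depends on the number of registers and on the rank of the
multiplicative group generated by the quotients of the positive offsets. With
at most two registers, or with rank at most one, the problem stays in
$\pspace$. In all other cases it is complete for alternating exponential time
with polynomially many alternations. The lower bound needs only three
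registers, equality tests, unary modalities and one fixed data word. For
example, the offsets $1,2,4$ give a $\pspace$-complete problem, and the offsets
$1,2,3$ give an $\aexp$-complete one.
\end{abstract}

\section{Introduction}

Linear temporal logic ($\ltl$) describes the order of events along a
computation. Its extensions $\mtl$ \cite{Koy90} and $\tptl$ \cite{AH94} also
describe numbers attached to the events. A $\tptl$ formula may store the current
number in a register and compare it with later ones. For instance,
$x.\F(q\wedge x=5)$ says that some later $q$-event carries a number that
exceeds the current one by $5$. The fragment that only tests for equality is
called $\fltl$. When the numbers are arbitrary elements of $\N$, rather than
increasing timestamps, the models are called \emph{data words}.

\emph{Path checking} is the problem of evaluating a formula on one given word
\cite{MS03}. It has efficient parallel algorithms for $\ltl$ \cite{KF09} and
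for $\mtl$ over finite timed words \cite{BO14}. Demri, Lazi\'c and Sangnier
\cite{DLS10} showed that it is $\pspace$-complete for $\fltl$ over the run of a
deterministic one-counter machine. Feng, Lohrey and Quaas \cite{FLQ17} extended
this result to $\tptl$ over the infinite data words $u_1(u_2)^\omega_{+k}$, in
which each copy of the period $u_2$ lies $k$ above the preceding copy. With
numbers in binary, they obtained a polynomial time algorithm for one register
and $\pspace$-completeness for two or more.

These algorithms exploit a symmetry: moving forward by one period changes no
difference between two data values of the periodic part. The symmetry is lost
as soon as a word interleaves streams that grow at different speeds, as in
\begin{equation}\label{eq-123}
0,0,0,\quad 1,2,3,\quad 2,4,6,\quad 3,6,9,\quad\dots
\end{equation}
This word has a period of length three, and its three positions have the
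offsets $1$, $2$ and $3$. How hard is path checking when the offset may depend
on the position?

Besides \cite{FLQ17}, the closest earlier work is that of Demri and Sangnier
\cite{DS10}. They study $\fltl$ over machines with several counters and prove
decidability for flat machines, among other classes. Our problem is decidable
too, by a direct translation into Presburger arithmetic. This gives an
algorithm in alternating doubly exponential time \cite{Ber80}. We know of no
better upper bound in the literature, and of no lower bound beyond $\pspace$.
Without registers, model checking flat counter systems against $\ltl$ with past
is only NP-complete \cite{DDS12}.

In this paper we determine the complexity, for numbers encoded in binary. The
\emph{rank} of a set of offsets is the rank of the multiplicative group
generated by the quotients of its positive elements. Thus $\{2,3\}$,
$\{1,2,4\}$ and $\{4,6,9\}$ have rank one, while $\{1,2,3\}$ and $\{1,2,6\}$
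have rank two. We prove the following.
\begin{itemize}
\item Path checking for $\tptl$ is in $\aexp$, that is, alternating exponential
time with polynomially many alternations. It is in $\pspace$ if the offsets
have rank at most one, and also if the formula has at most two registers. These
bounds hold with the offsets as part of the input (Theorem~\ref{thm-upper}).
\item For \emph{every} finite set of offsets of rank at least two, there is a
fixed word with offsets from this set over which path checking is $\aexp$-hard.
This holds already for $\fltl$ with three registers and the modalities $\F$ and
$\X$ (Theorem~\ref{thm-lower}). One such word is \eqref{eq-123}, with the
beginning of each period marked.
\item Any two distinct offsets make the problem $\pspace$-hard for $\mtl$, and
hence for one register (Theorem~\ref{thm-mtl}).
\end{itemize}
Table~\ref{tab} at the end of the paper shows the resulting classification.
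Section~\ref{sec-machines} transfers the first two results to loops with
several counters.

Both thresholds come from the fact that a formula can only move forward. It can
express that two rounds of the period are in a certain ratio, but only ratios
from a bounded interval matter. In rank one this interval contains few
definable ratios. In rank two they are dense, and three registers suffice to
double the bit length of a ratio with a constant increase in formula size. Two
registers do not suffice. A ratio of exponential bit length gives access to
exponentially many digits of a number.

We use several known ideas. The upper bounds refine Cooper's quantifier
elimination \cite{Coo72}. The lower bound uses recursive doubling with a single
recursive call \cite{SM73}, and a variant of Terras's observation that every
finite parity sequence of the Collatz map occurs on a residue class
\cite{Ter76}. On a logarithmic scale, our way of keeping a value in a register
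resembles the wrapping of clocks in hybrid automata \cite{HKPV98}, and rank two
resembles the irrational constants that make timed automata undecidable
\cite{Mil00}. The gap between two and three registers is analogous to the
succinctness gap between three and four first-order variables on linear orders
\cite{GS05}.

\section{Temporal Logics over Data Words}

\paragraph{Data Words.}
A \emph{data word} is a sequence $(P_0,d_0)(P_1,d_1)\dots$, where each $P_i$ is
a subset of a finite set of propositions and $d_i\in\N$. For a finite data word
$u$ and a vector $\vec k\in\N^{|u|}$, let $u_{+\vec k}$ be obtained by adding
$\vec k$ to the data values of $u$, position by position. A \emph{multi-offset
word} is an infinite data word
\[
u_1(u_2)^\omega_{+\vec k}\;=\;
u_1\,u_2\,(u_2)_{+\vec k}\,(u_2)_{+2\vec k}\,(u_2)_{+3\vec k}\cdots,
\]
where $u_1,u_2$ are finite and $u_2$ is not empty. The entries of $\vec k$ are
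its \emph{offsets}. The infinite words of \cite{FLQ17} are those in which all
offsets are equal.

For a finite set $K\subseteq\N$, let $K_+$ be the set of its positive elements.
If there are none, put $K_+=\{1\}$. The quotients $k/k'$ with $k,k'\in K_+$
generate a subgroup $\mathcal G(K)$ of the positive rationals. It is free
abelian, and we denote its rank by $\rank(K)$.

\paragraph{The Logics.}
The formulas of $\tptl$ are given by
\[
\varphi ::= \true \mid p \mid x\sim c \mid \neg\varphi \mid
\varphi\wedge\varphi \mid \varphi\U\varphi \mid x.\varphi ,
\]
where $p$ is a proposition, $x$ is a register, $c\in\Z$ and
${\sim}\in\{<,\le,=,\ge,>\}$. They are evaluated at a position $i$ under a
valuation $\nu$ of the registers.
\begin{itemize}
\item $p$ holds if $p\in P_i$, and $x\sim c$ holds if $d_i-\nu(x)\sim c$.
\item $x.\varphi$ holds if $\varphi$ holds at $i$ under $\nu[x\mapsto d_i]$.
\item $\varphi_1\U\varphi_2$ holds if $\varphi_2$ holds at some $j>i$ and
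$\varphi_1$ holds at all positions strictly between $i$ and $j$, always
under $\nu$.
\end{itemize}
We write $w\models\varphi$ if $\varphi$ holds at position $0$ when all
registers contain $d_0$. We put $\F\varphi=\true\U\varphi$,
$\G\varphi=\neg\F\neg\varphi$ and $\X\varphi=(\neg\true)\U\varphi$. A formula
is \emph{closed} if every constraint on a register $x$ is in the scope of an
operator $x.(\cdot)$.

The fragment with at most $r$ registers is $\tptl^r$, and
$\tptl^\infty=\tptl$. In $\fltl$ all constraints have the form $x=0$. Its
fragment $\fltl^3(\F,\X)$ has three registers and uses $\U$ only through $\F$
and $\X$. The logic $\mtl$ has no registers but has modalities $\U_I$ for
intervals $I$. We regard it as a fragment of $\tptl^1$ by reading
$\varphi_1\U_I\varphi_2$ as $x.(\varphi_1\U(x\in I\wedge\varphi_2))$.

The \emph{path-checking problem} asks whether $w\models\varphi$, for a formula
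$\varphi$ and a multi-offset word $w$ given by $u_1$, $u_2$ and $\vec k$. All
numbers are written in binary. The length $|\varphi|$ is the number of symbols
of $\varphi$, so repeated subformulas are counted repeatedly.

\section{Background from Complexity Theory}

Hardness refers to polynomial time many-one reductions. Alternating polynomial
time equals $\pspace$ \cite{CKS81}. The class $\aexp$ consists of the problems
decided by alternating Turing machines in time $2^{n^{O(1)}}$ with $n^{O(1)}$
alternations. It contains NEXPTIME and is contained in EXPSPACE. We reduce from
two problems.

An instance of \emph{positive quantified subset sum} consists of positive
integers $a_1,\dots,a_{2n},b$ in binary. The question is whether
\[
\forall z_1\in\{1,a_1\}\;\exists z_2\in\{1,a_2\}\cdots
\exists z_{2n}\in\{1,a_{2n}\}:\ z_1+\dots+z_{2n}=b .
\]
This problem is $\pspace$-complete; see \cite{Tra06} and
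\cite[Section~5.2]{FLQ17}.

A \emph{second-order Boolean formula} has variables $Z_1,Z_2,\dots$, each of
which ranges over the Boolean functions of some arity $k\ge0$. It is built with
$\neg$, $\wedge$ and quantifiers $\exists Z_i$ from atoms
$Z_i(Z_{i_1},\dots,Z_{i_k})$, whose arguments have arity $0$.

\begin{theorem}[{\cite[Corollary~19]{Luc16}; see also \cite{HKLV21}}]
\label{thm-so}
Deciding the truth of closed second-order Boolean formulas is $\aexp$-complete.
\end{theorem}

\section{Upper Complexity Bounds}

\begin{theorem}\label{thm-upper}
Path checking for $\tptl$ over multi-offset words is in $\aexp$. It is in
$\pspace$ when restricted (i) to $\tptl^2$, or (ii) to words whose set of
offsets has rank at most one.
\end{theorem}

We describe the truth set of each subformula by congruences and by inequalities
in two variables. The description is never computed. We only bound the numbers
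in it, which bounds the distance to a witness of an until formula.

Fix a word $w=u_1(u_2)^\omega_{+\vec k}$ with set of offsets $K$, and a formula
$\psi$ whose registers are among $x_1,\dots,x_r$, where $r\ge2$. Let $d_j$ be
the data value at position $j$ of $u_1u_2$. Let $k_j$ be the offset of this
position, with $k_j=0$ for $j<|u_1|$. We name the positions of $w$ by pairs
$(n,j)$ of a \emph{round} $n\in\N$ and a \emph{phase} $j<|u_1u_2|$, where $n=0$
if $j<|u_1|$. The order of positions is then lexicographic, and the data value
at $(n,j)$ is $d_j+k_jn$.

A \emph{state} is a tuple of positions $(n_0,j_0),\dots,(n_r,j_r)$ with
$n_i\le n_0$ for all $i$. Here $(n_0,j_0)$ is the current position, and $x_i$
contains the data value at $(n_i,j_i)$.

\subsection{Bounding the Slopes}

Let $\kappa=\max K_+/\min K_+$. For $\rho\in\mathcal G(K)$, let $\|\rho\|$ be
the least number of quotients $k/k'$, with $k,k'\in K_+$, whose product is
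$\rho$. Then $\|1\|=0$ and $\|\rho'/\rho\|\le\|\rho\|+\|\rho'\|$.

To each subformula $\varphi$ of $\psi$ we assign numbers
$\lambda_1(\varphi),\dots,\lambda_r(\varphi)$ and $\lambda(\varphi)$. The
number $\lambda_i$ will bound $\|\rho\|$ for the slopes $\rho$ that relate
$n_0$ to $n_i$. The number $\lambda$ will do the same for slopes that relate
two registers.
\begin{itemize}
\item For an atomic formula all numbers are $0$, except that
$\lambda_i(x_i\sim c)=1$.
\item Negation changes nothing. For a conjunction, take the maximum in each
component.
\item For $\varphi=\varphi_1\U\varphi_2$, let
$\lambda_i(\varphi)=\max\{\lambda_i(\varphi_1),\lambda_i(\varphi_2)\}$. Let
$\lambda(\varphi)$ be the maximum of $\lambda(\varphi_1)$, $\lambda(\varphi_2)$
and all sums $\lambda_i(\varphi)+\lambda_l(\varphi)$ with $i\ne l$.
\item For $\varphi=x_i.\varphi_1$, let $\lambda_i(\varphi)=0$ and
$\lambda(\varphi)=\lambda(\varphi_1)$. For $l\ne i$, let
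$\lambda_l(\varphi)=\max\{\lambda_l(\varphi_1),\lambda(\varphi_1)\}$.
\end{itemize}
Let $\Lambda$ be the maximum of $1$ and all these numbers, and put
\[
S=\{\rho\in\mathcal G(K) \mid 1/\kappa\le\rho\le\kappa,\ \|\rho\|\le\Lambda\}.
\]
This finite set is closed under inverses and contains all quotients $k/k'$. Let
$\Delta$ be twice the least common multiple of the denominators of its
elements. Then $S\subseteq[1/\Delta,\Delta]$, and distinct elements of $S$
differ by at least $1/\Delta$.

\begin{lemma}\label{lem-delta}
We have $\Delta\le2(\prod_{k\in K_+}k)^\Lambda$ and $\Lambda\le2^{|\psi|}$. If
$r=2$, then $\Lambda\le|\psi|$. If $\rank(K)\le1$, then
$\Delta\le2(\max K_+)^2$.
\end{lemma}

\begin{proof}
The denominator of every element of $S$ divides $(\prod_{k\in K_+}k)^\Lambda$.
Each operator at most doubles the largest assigned number, so
$\Lambda\le2^{|\psi|}$.

Let $r=2$. We show by induction that
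$\lambda_1(\varphi)+\lambda_2(\varphi)\le|\varphi|$ and
$\lambda(\varphi)\le|\varphi|$. This is clear for atomic formulas and
negations. If $\varphi$ is $\varphi_1\wedge\varphi_2$ or
$\varphi_1\U\varphi_2$, then
\[
\lambda_1(\varphi)+\lambda_2(\varphi)\le
\bigl(\lambda_1(\varphi_1)+\lambda_2(\varphi_1)\bigr)+
\bigl(\lambda_1(\varphi_2)+\lambda_2(\varphi_2)\bigr)\le|\varphi|,
\]
and the bound on $\lambda(\varphi)$ follows. If $\varphi=x_i.\varphi_1$, then
$\lambda_i(\varphi)=0$ and the other two numbers are at most $|\varphi_1|$.

If $\rank(K)=0$, then $\Delta=2$. If $\rank(K)=1$, let $P/Q>1$ be a generator
of $\mathcal G(K)$ in lowest terms, and write $\kappa=(P/Q)^E$. The numerator
$P^E$ of $\kappa$ is at most $\max K_+$. Every element of $S$ has the form
$(P/Q)^e$ with $|e|\le E$. Its denominator therefore divides $(PQ)^E$, which is
at most $(\max K_+)^2$.
\end{proof}

\subsection{Bounding the Witnesses}

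A \emph{condition} is a Boolean combination of atoms of three kinds, over
variables that range over $\N$:
\begin{itemize}
\item \emph{congruences} $n\equiv a\pmod M$;
\item \emph{bounds} $n\sim c$ with $c\in\Q$;
\item \emph{links} $n\sim\rho n'+c$ between distinct variables, with
\emph{slope} $\rho\in S$ and $c\in\Q$.
\end{itemize}
Let $C$ be the sum of $1$, the largest $d_j$, and the largest absolute value of
a constant in $\psi$. A condition has \emph{level} $e$ if all its moduli divide
$\Delta^e$ and all its constants $c$ satisfy $|c|\le C\Delta^e$.

\begin{lemma}\label{lem-elim}
Let $\chi$ be a condition of level $e$ in which the variable $m$ occurs in
links only on the left. Suppose that $\rho'/\rho\in S$ for any two links
$m\sim\rho n+c$ and $m\sim'\rho'n'+c'$ of $\chi$ in which $n$ and $n'$ are
distinct variables. Then $\exists m\,\chi$ is equivalent to a condition of
level $e+3$. Each link of this condition either occurs in $\chi$, or arises
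from such a pair and relates $n$ to $n'$ with slope $\rho'/\rho$. In the second
case we may choose which of the two variables is on the left.
\end{lemma}

\begin{proof}
Let $M=\Delta^e$ and fix the values of the other variables. Call a number
\emph{critical} if it is $0$ or the right-hand side of a bound or link on $m$.
If $m$ is the least solution of $\chi$, then $[m-M,m]$ contains a critical
number, because otherwise $m-M$ is a positive integer that satisfies the same
atoms. So $m$ is the value of a term $\tau=\tilde c$ or
$\tau=\rho n+\tilde c$, where $\rho n$ comes from a link on $m$,
$\tilde c\in\frac1\Delta\Z$ and $|\tilde c|\le2C\Delta^e$. There are finitely
many such terms, and $\exists m\,\chi$ is equivalent to the disjunction of the
formulas $\tau\in\N\wedge\chi[\tau/m]$.

Whether $\rho n+\tilde c$ is an integer, and if so its residue modulo $M$,
depends only on $n$ modulo $\Delta M$. It remains to rewrite the comparisons of
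$\tau$ with $0$, with a constant $c$, or with a term $\rho'n'+c$. If two
distinct variables occur, division by either coefficient gives a link as
stated. If only one variable occurs, its total coefficient is $0$ or has
absolute value at least $1/\Delta$. In this case, and when no variable occurs,
we obtain a truth value or a bound. All new constants have absolute value at
most $3C\Delta^{e+1}\le C\Delta^{e+3}$.
\end{proof}

\begin{lemma}\label{lem-nf}
Let $\varphi$ be a subformula of $\psi$, and fix phases $j_0,\dots,j_r$. There
is a condition on $n_0,\dots,n_r$ of level $6|\varphi|$ that agrees with
$\varphi$ on all states with these phases. Each of its links has one of the
following forms, where $i,l\ge1$:
\begin{enumerate}
\item[(a)] $n_0\sim\rho n_i+c$ with $\rho\ge1$ and
$\|\rho\|\le\lambda_i(\varphi)$;
\item[(b)] $n_i\sim\rho n_l+c$ with $\|\rho\|\le\lambda(\varphi)$.
\end{enumerate}
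\end{lemma}

\begin{proof}
We first observe that links $n_0\sim\rho n_i+c$ with $\rho<1$ can be removed at
the cost of one level. In a state we have
$n_0-\rho n_i\ge(1-\rho)n_0\ge n_0/\Delta$. So the link has a constant truth
value for $n_0>\Delta|c|$. The remaining pairs satisfy
$n_i\le n_0\le\Delta|c|$ and can be listed using bounds. We call this step
\emph{pruning}.

We now use induction on $\varphi$. Propositions and Boolean operators are
immediate.

The constraint $x_i\sim c$ means
$k_{j_0}n_0-k_{j_i}n_i\sim c-d_{j_0}+d_{j_i}$. This is a truth value, a bound,
or a link with slope $k_{j_i}/k_{j_0}$, and it has level $0$. We prune it if
necessary.

For $\varphi=x_i.\varphi_1$, take the condition for $\varphi_1$ with the phase
$j_i$ replaced by $j_0$, and substitute $n_0$ for $n_i$. A link between $n_0$
and $n_i$ becomes a bound or a truth value. A link of form (b) between $n_i$
and $n_l$ becomes a link between $n_0$ and $n_l$, which we solve for $n_0$. Its
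slope $\rho\in S$ satisfies
$\|\rho\|\le\lambda(\varphi_1)\le\lambda_l(\varphi)$. These changes cost one
level, and pruning costs another.

For $\varphi=\varphi_1\U\varphi_2$, let $\chi_{1,j}(m)$ and $\chi_{2,j}(m)$ be
the conditions for $\varphi_1$ and $\varphi_2$ with current position $(m,j)$.
On states, $\varphi$ is equivalent to
\[
\bigvee_{j}\exists m\Bigl((n_0,j_0)<(m,j)\wedge\chi_{2,j}(m)\wedge
\bigwedge_{j'}\neg\exists m'\bigl((n_0,j_0)<(m',j')<(m,j)\wedge
\neg\chi_{1,j'}(m')\bigr)\Bigr),
\]
where we add the bound $m=0$ or $m'=0$ for phases in $u_1$. The comparisons of
positions are links with slope $1$ and level $0$. Eliminate first $m'$ and then
$m$ by Lemma~\ref{lem-elim}, which costs six levels. New links arise in three
ways.
\begin{itemize}
\item Two links of slope $1$ that connect $m'$ to $m$ and to $n_0$ give a link
of slope $1$ between $m$ and $n_0$.
\item A link of slope $1$ to $m$ or $n_0$, together with a link of slope $\rho$
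to $n_i$ with $i\ge1$, gives a link from $m$ or $n_0$ to $n_i$ with the same
slope $\rho$. So the requirements in (a) are preserved.
\item Links to $n_i$ and $n_l$, for distinct $i,l\ge1$, have slopes
$\rho,\rho'\in[1,\kappa]$. The quotient lies in $[1/\kappa,\kappa]$, and
$\|\rho'/\rho\|\le\lambda_i(\varphi)+\lambda_l(\varphi)\le\lambda(\varphi)$. So
it belongs to $S$, and the new link has form (b).
\end{itemize}
In particular, the hypothesis of Lemma~\ref{lem-elim} holds in both steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Let $B\ge C\Delta^{6|\psi|}$ be an integer. Suppose that a subformula
$\varphi_1\U\varphi_2$ holds in a state with current round $n_0$. The first
later position $(m,j)$ at which $\varphi_2$ holds is then a witness. We claim
that $m\le\kappa n_0+2B$. Consider the condition for $\varphi_2$ from
Lemma~\ref{lem-nf}. Since $n_i\le n_0$ for all $i$, it compares $m$ only with
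numbers that are at most $\kappa n_0+B$. If the claim failed, then
$(m-\Delta^{6|\psi|},j)$ would satisfy the same atoms and still lie after the
current position. This contradicts the choice of $(m,j)$.

An alternating machine now evaluates $\psi$ by following the semantics, keeping
the current state in binary. At an until formula it guesses a witness in a
round $m\le\kappa n_0+2B$. It then branches universally to $\varphi_2$ at the
witness and to $\varphi_1$ at the positions in between. At a negation it
exchanges the roles of the two players. The machine makes $O(|\psi|)$
alternations, and all rounds that occur are at most
$2B|\psi|\kappa^{|\psi|}$. Its running time is therefore polynomial in the
input length and $\log B$. By Lemma~\ref{lem-delta}, we can compute a suitable
$B$ with exponentially many bits in general, and with polynomially many bits in
cases (i) and (ii).
\end{proof}

\section{Lower Complexity Bounds}

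\subsection{PSPACE-Hardness for Two Offsets}

The subset sum reductions in \cite[Section~5.2]{FLQ17} use a second register to
check the final sum. A second offset can do the same job.

\begin{theorem}\label{thm-mtl}
Let $k,k'\in\N$ be distinct. Path checking for $\mtl$ over multi-offset words
with offsets in $\{k,k'\}$ is $\pspace$-hard.
\end{theorem}

\begin{proof}
We may assume $k>0$. Let $a_1,\dots,a_{2n},b$ be an instance of positive
quantified subset sum, and let $A=\max_ia_i$. Take the empty prefix and the
period
\[
(\{q\},kA)\;(\emptyset,0)\;
\prod_{i=1}^{2n}(\{p_i\},kA)\,(\{p_i\},k(A-a_i+1)).
\]
The second position has offset $k'$, and all others have offset $k$.

Consider the $q$-position of round $t$. The $p_i$-positions with the same data
value come after it, in the rounds $t$ and $t+a_i-1$. The next $q$-positions
after these are in the rounds $t+1$ and $t+a_i$. For $i\le2n$ define
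\[
\varphi_i=\begin{cases}
\G_{=0}\bigl(p_i\to((\neg q)\U(q\wedge\varphi_{i+1}))\bigr)
 &\text{if $i$ is odd,}\\
\F_{=0}\bigl(p_i\wedge((\neg q)\U(q\wedge\varphi_{i+1}))\bigr)
 &\text{if $i$ is even.}
\end{cases}
\]
Let $\varphi_{2n+1}=\X_{=c}\,\true$ with $c=(k'-k)b-kA$. This formula holds at
the $q$-position of round $t$ exactly if $t=b$. Hence the word satisfies
$\varphi_1$ exactly if the instance is positive.
\end{proof}

\subsection{AEXP(poly)-Hardness for Rank Two}\label{sec-hard}

Let $\rank(K)\ge2$ and $a=\min K_+$. The quotients $k/a$ generate
$\mathcal G(K)$. So there are $b,c\in K$ with $a<b<c$ such that
\[
\beta=b/a\qquad\text{and}\qquad\gamma=c/a
\]
are multiplicatively independent. With a single proposition $\fm s$, define
\[
w_{a,b,c}=\prod_{t\ge0}(\{\fm s\},at)\,(\emptyset,bt)\,(\emptyset,ct).
\]
This is a multi-offset word with offsets $a,b,c$.

\begin{theorem}\label{thm-lower}
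Let $0<a<b<c$ be integers such that $b/a$ and $c/a$ are multiplicatively
independent. Path checking for $\fltl^3(\F,\X)$ over the fixed word $w_{a,b,c}$
is $\aexp$-hard.
\end{theorem}

The proof passes through a first-order logic on the positive integers, in which
a quantifier may move up or down by a small factor. We simulate this logic with
forward moves by multiplying all numbers by a growing unit. We then show that
one number can encode exponentially many bits, and that the logic can read
them.

\paragraph{Constants.}
Let $\mathcal G$ be the group generated by $\beta$ and $\gamma$. It is
isomorphic to $\Z^2$ and hence dense in the positive reals. Write $v_p$ for the
$p$-adic valuation. Let $\Pi$ be the finite, non-empty set of primes $p$ such
that $v_p$ is not identically zero on $\mathcal G$.

\begin{lemma}\label{lem-dense}
For $p\in\Pi$, the set $\{g\in\mathcal G\mid v_p(g)\le-3\}$ is dense in the
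positive reals.
\end{lemma}

\begin{proof}
The kernel of $v_p$ in $\mathcal G$ is cyclic and therefore discrete. So
$\mathcal G$ has elements $\varepsilon$ arbitrarily close to $1$ with
$v_p(\varepsilon)\ne0$. By taking inverses we may assume $v_p(\varepsilon)<0$.
Every $g\in\mathcal G$ is approximated by the elements
$g\varepsilon^{|v_p(g)|+3}$, which belong to the set.
\end{proof}

Fix $\delta\in\mathcal G$ with $1<\delta^{33}<\gamma$, and put $\eta=\delta^3$
and $\sigma=\eta^2$. Fix a prime $p_0\in\Pi$ and elements
$\rho_0,\rho_1\in\mathcal G$ with
\[
1/\delta<\rho_0<1<\rho_1<\delta,\qquad
v_{p_0}(\rho_0)\le-3,\qquad v_{p_0}(\rho_1)\le-3 .
\]
Let $\Gamma=\{1,\rho_0,\rho_1,\delta,\delta^{-1},\eta,\eta^{-1}\}$. All these
constants depend only on $a,b,c$.

\paragraph{Exact ratios.}
We say that a formula holds \emph{in round $t$} if it holds at the first
position of that round. We use the abbreviations
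\[
\Diamond\varphi=\F(\fm s\wedge\varphi),\quad
\ts ax=(x=0),\quad \ts bx=\X(x=0),\quad
\st bx\varphi=\X\,x.\varphi,\quad \st cx\varphi=\X\X\,x.\varphi .
\]
In round $t$, the formula $\Diamond\varphi$ says that $\varphi$ holds in a
round $t'>t$. The formulas $\ts ax$ and $\ts bx$ say that $\nu(x)=at$ and
$\nu(x)=bt$, respectively. We apply $\st bx$ and $\st cx$ only to Boolean
combinations of $\true$ and $\Diamond$-formulas, which have the same truth
value at all three positions of a round. So these operators store $bt$ or $ct$
in $x$ and continue in round $t$.

\begin{lemma}\label{lem-ratio}
For every $h\in\mathcal G\cap(1,\gamma)$ there are a formula $\fm E_h(x)$ and a
finite set $H_h\subseteq\mathcal G$ containing $1$ such that, for all $t\ge1$,
\[
\fm E_h(x)\text{ holds in round $t$ under $\nu$}
\iff \nu(x)=aht\ \text{ and }\ tH_h\subseteq\Z .
\]
The formula uses $x$ and one further register, which does not occur free.
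\end{lemma}

\begin{proof}
Write $h=\beta^s\gamma^{s'}$. Since $1<h<\gamma$, we have $s\ne0$. Define
\[
\fm E_h(x)=\begin{cases}
\ts bx&\text{if }h=\beta,\\
\st by\Diamond(\ts ay\wedge\fm E_{h/\beta}(x))&\text{if }s>0,\ h>\beta,\\
\st by\Diamond(\ts ax\wedge\fm E_{\beta/h}(y))&\text{if }s>0,\ h<\beta,\\
\st cy\Diamond(\ts ax\wedge\fm E_{\gamma/h}(y))&\text{if }s<0,
\end{cases}
\]
where $\fm E_{h'}(y)$ is $\fm E_{h'}(x)$ with $x$ and $y$ exchanged. All
subscripts lie in $(1,\gamma)$. The second and third cases decrease $|s|$, and
the fourth turns $s$ into $|s|$. So the recursion terminates.

Put $H_\beta=\{1\}$. In the second case, $\Diamond$ must move to round
$\beta t$, where the inner formula tests $\nu(x)=a(h/\beta)\beta t=aht$. We
take $H_h=\{1\}\cup\beta H_{h/\beta}$. In the last two cases, the inner formula
$\fm E_{h'}(y)$ forces $\Diamond$ to move to round $ht$, where $\ts ax$ tests
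$\nu(x)=aht$. We take $H_h=\{1\}\cup hH_{h'}$. The rounds $\beta t$ and $ht$
are indeed later than $t$.
\end{proof}

\begin{example}
For $(a,b,c)=(1,2,3)$ we get
$\fm E_{3/2}(x)=\st cy\Diamond(\ts ax\wedge\ts by)$. In round $t$ this formula
stores $3t$, moves to the round $t'=\nu(x)$, and tests $2t'=3t$. It can only
succeed if $t$ is even.
\end{example}

The next lemma provides the growing units. It also takes care of the
integrality conditions in Lemma~\ref{lem-ratio}.

\begin{lemma}\label{lem-units}
Fix a finite set $H\subseteq\mathcal G$. Given $R\in\N$, one can compute in
time polynomial in $R$ closed formulas $\fm L_0,\dots,\fm L_R$ with two
registers, for which there are positive integers $N_0,\dots,N_R$ such that:
\begin{enumerate}
\item[(a)] $N_{\ell+1}=\sigma N_\ell$ for $\ell<R$, and $N_\ell H\subseteq\Z$
for $\ell\le R$;
\item[(b)] $\fm L_\ell$ holds in a round $t\ge1$ exactly if $N_\ell$ divides
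$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\in\mathcal G\cap(1,\gamma)$ and a closed formula $\varphi$, let
\[
\fm M_h(\varphi)=\st cx\Diamond(\fm E_{\gamma/h}(x)\wedge\varphi).
\]
By Lemma~\ref{lem-ratio}, this closed formula holds in round $t\ge1$ exactly if
$htH_{\gamma/h}\subseteq\Z$ and $\varphi$ holds in round $ht$.

Enlarge $H$ so that it contains $1$ and $\sigma H_{\gamma/\sigma}$, and in
particular $\sigma$. Let $V$ be the maximum of $|v_p(h)|$ over $p\in\Pi$ and
$h\in H$, and let $e=V(R+1)$. For each $p\in\Pi$, choose
$g_p\in\mathcal G\cap(1,\gamma)$ with $v_p(g_p)<0$ by Lemma~\ref{lem-dense}.
Define
\[
\fm L_R=\bigwedge_{p\in\Pi}\fm M_{g_p}^{\,e}(\true),\qquad
\fm L_\ell=\fm M_\sigma(\fm L_{\ell+1})\quad(\ell<R),
\]
where the exponent $e$ denotes iterated application.

The formula $\fm L_R$ says that finitely many fixed rational multiples of $t$
are integers. So it defines the multiples of some positive integer $N_R$. One
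of the multiples in question is $g_p^et$, and hence $p^e$ divides $N_R$ for all
$p\in\Pi$. Put $N_\ell=\sigma^{\ell-R}N_R$. For $h\in H$ and $p\in\Pi$ we have
$v_p(hN_\ell)\ge e-VR-V=0$. No other prime occurs in a denominator, so (a)
holds.

We prove (b) by downward induction. The formula $\fm L_\ell$ holds in round $t$
exactly if $\sigma tH_{\gamma/\sigma}\subseteq\Z$ and
$\sigma t\in N_{\ell+1}\Z$. The second condition says that $N_\ell$ divides
$t$, and by (a) it implies the first.
\end{proof}

\paragraph{Local formulas.}
Two positive integers $m,m'$ are \emph{close} if $m<\eta m'$ and $m'<\eta m$.
\emph{Local formulas} are given by
\[
\psi::=\true\mid\neg\psi\mid\psi\wedge\psi\mid\exists u[\theta]\,\psi .
\]
The \emph{guard} $\theta$ is a Boolean combination of comparisons $u\sim gy$,
where $g\in\Gamma$ and $y$ is a variable other than $u$. Any number of variable
names may be used, subject to two restrictions.
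\begin{itemize}
\item Every local subformula has at most three free variables. (A guard may
mention four, including $u$.)
\item A subformula $\exists u[\theta]\,\psi$ has at least one free variable,
and its body $\psi$ has at most two free variables other than $u$.
\end{itemize}
We evaluate a local formula only on pairwise close positive integers. The
formula $\exists u[\theta]\,\psi$ holds if $\theta$ and $\psi$ hold for some
positive integer $u$ that is close to the values of all free variables of
$\exists u[\theta]\,\psi$.

We write $\forall u[\theta]\,\psi$ for $\neg\exists u[\theta]\,\neg\psi$, and
we omit trivial guards. Outside a guard, $z\sim gy$ abbreviates
$\exists u[u=z\wedge u\sim gy]\,\true$.

\begin{lemma}\label{lem-translate}
From a local formula $\psi(y)$ one can compute in polynomial time a closed
$\fltl^3(\F,\X)$ formula that holds in $w_{a,b,c}$ exactly if $\psi(m)$ holds
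for infinitely many $m$.
\end{lemma}

\begin{proof}
For $1\le j\le5$ and $g\in\Gamma$, let $h(j,g)=\gamma\sigma^{-j}/g$. Then
\[
1<\gamma\delta^{-33}\le h(j,g)\le\gamma\delta^{-3}<\gamma .
\]
Let $H$ be the union of the sets $gH_{h(j,g)}$, and let $R$ be three times the
quantifier depth of $\psi$. Take $\fm L_\ell$ and $N_\ell$ from
Lemma~\ref{lem-units}.

A \emph{layout} for a subformula consists of a \emph{stage} $\ell$ and, for
each free variable $y$, a register $x_y$ and a \emph{stamp} $\ell_y\in\N$. The
registers must be distinct, and $\ell-2\le\ell_y\le\ell$. A round $t$ and a
valuation $\nu$ \emph{represent} an assignment $\alpha$ of pairwise close
numbers if
\begin{itemize}
\item $\nu(x_y)=c\,\alpha(y)N_{\ell_y}$ for each free variable $y$, and
\item $t=m_0N_\ell$ for a positive integer $m_0$ that is close to every
$\alpha(y)$.
\end{itemize}
For a subformula $\chi$ with a layout, we construct a Boolean combination
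$\chi^*$ of $\true$ and $\Diamond$-formulas. Whenever $(t,\nu)$ represents
$\alpha$, the formula $\chi^*$ will hold in round $t$ under $\nu$ exactly if
$\chi$ holds under $\alpha$. The translation commutes with Boolean operators,
where we restrict the layout to the relevant variables. Each quantifier will
increase the stage by at most $3$, so no stage exceeds $R$.

\emph{Comparisons.} Let $\ell'\le R$ be a stage with
$1\le j=\ell'-\ell_y\le5$, and let $g\in\Gamma$. Put
$\fm{Eq}_{\ell'}(g,y)=\fm E_{h(j,g)}(x_y)$. Since $c=a\gamma$, we have
\[
\nu(x_y)=a\,h(j,g)\,t_0,\qquad\text{where }t_0=g\,\alpha(y)N_{\ell'} .
\]
Moreover $t_0H_{h(j,g)}\subseteq\Z$ by the choice of $H$. In particular $t_0$
is an integer. By Lemma~\ref{lem-ratio}, $\fm{Eq}_{\ell'}(g,y)$ holds in round
$t_0$ and in no other positive round. In a round $mN_{\ell'}$ it therefore
expresses $m=g\alpha(y)$, and $\Diamond\fm{Eq}_{\ell'}(g,y)$ expresses
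$m<g\alpha(y)$. The other comparisons are Boolean combinations of these two.

\emph{Quantifiers.} Let $\chi=\exists u[\theta]\,\chi'$. Add to $\theta$ the
conjuncts $u<\eta y$ and $u>\eta^{-1}y$ for all free variables $y$ of $\chi$.
Let $\theta^*$ be the result of translating all its comparisons as above, for
the stage $\ell+1$. Let $y_1,\dots,y_s$ be the free variables of $\chi'$ other
than $u$. Since $s\le2$, we can choose a register $x_u$ that is different from
$x_{y_1},\dots,x_{y_s}$. Define
\begin{align*}
\chi^*&=\Diamond\bigl(\fm L_{\ell+1}\wedge\theta^*\wedge
   \st c{x_u}\xi_1\bigr),\\
\xi_i&=\Diamond\bigl(\fm{Eq}_{\ell+1+i}(1,y_i)\wedge
   \st c{x_{y_i}}\xi_{i+1}\bigr)\qquad(1\le i\le s),\\
\xi_{s+1}&=(\chi')^* .
\end{align*}
The formulas $\fm{Eq}$ refer to the old stamps, and the differences of stages
that occur lie between $1$ and $5$. The layout for $\chi'$ has stage
$\ell+1+s$. It gives $u$ the stamp $\ell+1$ and $y_i$ the stamp $\ell+1+i$.

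The first $\Diamond$ chooses a round $mN_{\ell+1}>t$ such that $m$ satisfies
$\theta$ and is close to all values of $\alpha$. The requirement
$mN_{\ell+1}>t$ excludes no such $m$. Indeed, $m$ and $m_0$ are both close to
some $\alpha(y)$, so $\sigma m=\eta^2m>m_0$. Next, the $\Diamond$ in $\xi_i$
must move to the round $\alpha(y_i)N_{\ell+1+i}$. This is a later round,
because the numbers $m,\alpha(y_1),\dots,\alpha(y_s)$ are pairwise close. After
these moves, the round and the valuation represent $\alpha[u\mapsto m]$,
restricted to the free variables of $\chi'$. So $\chi^*$ is correct by
induction.

Finally, give $\psi(y)$ the layout with stage and stamp $0$. The required
formula is
\[
\neg\Diamond\neg\Diamond\bigl(\fm L_0\wedge\st c{x_y}\psi^*\bigr).
\]
The formulas $\fm E_h$ and $\fm L_\ell$ serve only as tests, and their changes
to registers are not visible outside them. Hence three register names suffice.
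Each subformula of $\psi$ is translated once, so the construction takes
polynomial time.
\end{proof}

\paragraph{Numbers as words.}
Since $p_0^3\ge8$, we can fix a surjection from $\Z/p_0^3\Z$ onto
$\{0,1\}\times\{0,1,\#\}$. It assigns to each $m\in\N$ a \emph{direction}
$\fm{dir}(m)\in\{0,1\}$ and a \emph{letter} $\fm{let}(m)\in\{0,1,\#\}$. Define
\[
f(m)=\lfloor\rho_{\fm{dir}(m)}\,m\rfloor .
\]
The letters along an orbit of $f$ will carry the information. The directions
serve to keep the orbit near its starting point.

\begin{lemma}\label{lem-orbit}
For every word $s_0\dots s_L$ over $\{0,1,\#\}$ there is an infinite arithmetic
progression of positive integers $m$ such that, for all $j\le L$,
\[
\fm{let}(f^j(m))=s_j\qquad\text{and}\qquad m/\delta<f^j(m)<\delta m .
\]
\end{lemma}

\begin{proof}
Let $\pi_0=1$. Given $\pi_j$, let $e_j=1$ if $\pi_j\le1$ and $e_j=0$ otherwise,
and let $\pi_{j+1}=\rho_{e_j}\pi_j$. Then $\rho_0\le\pi_j\le\rho_1$ for
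all $j$.

For $j=0,\dots,L+1$ we construct $A,A'\in\N$ and positive integers $D,D'$ with
$p_0\nmid D'$. They will have the following property: for every $n\in\N$ and
$m=A+Dn$, we have $f^j(m)=A'+D'n$, and $f^i(m)$ has direction $e_i$ and letter
$s_i$ for all $i<j$.

For $j=0$ let all four numbers be $1$. For the step from $j$ to $j+1$, choose
$n_0\in\N$ such that $A'+D'n_0$ has direction $e_j$ and letter $s_j$. This is
possible because $p_0\nmid D'$. Write $\rho_{e_j}=P/Q$ in lowest terms, so that
$p_0^3\mid Q$ and $p_0\nmid P$. Restrict the progression to $n=n_0+Qn'$ with
$n'\in\N$. Then $f^j(m)$ always has direction $e_j$ and letter $s_j$, and
\[
f^{j+1}(m)=\lfloor\rho_{e_j}(A'+D'n_0)\rfloor+D'Pn' .
\]
Since $p_0\nmid D'P$, this completes the step.

As $m$ tends to infinity in the last progression, $f^j(m)/m$ tends to
$\pi_j\in(1/\delta,\delta)$. So it remains to discard finitely many initial
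terms.
\end{proof}

We now read orbits with local formulas. There is a constant $\mu$ such that
$m+1$ and $f(m)$ are close to $m$ for all $m\ge\mu$. If a formula has
quantifier depth $d$ and its arguments are at least $\mu\eta^d$, then every
number met in its evaluation is at least $\mu$. All claims below about the
meaning of a formula concern such \emph{large} arguments.

Let $Q$ be the denominator of $\rho_1$. Define
\begin{align*}
\fm{Mod}_0(y)&=\exists u[u=\rho_1y]\,\true,\\
\fm{Mod}_{i+1}(y)&=\exists u[u>y]\,
 \bigl(\neg\exists v[v>y\wedge v<u]\,\true\ \wedge\ \fm{Mod}_i(u)\bigr).
\end{align*}
In the second line $u$ must be $y+1$. So $\fm{Mod}_i(y)$ says that $Q$ divides
$y+i$. Since $p_0^3\mid Q$, suitable disjunctions of these formulas express
$\fm{dir}(y)=e$ and $\fm{let}(y)=s$, and they have constant size. Next, let
\[
\fm{Step}(y,z)=\bigvee_{e\in\{0,1\}}\bigl(\fm{dir}(y)=e\ \wedge\ z\le\rho_ey\
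\wedge\ \neg\exists u[u>z\wedge u\le\rho_ey]\,\true\bigr).
\]
This says that $z=f(y)$. Indeed, if $z<f(y)$, then $u=z+1$ satisfies the guard
and is close to both $y$ and $z$. The formulas
\[
\fm{Bit}_0(y)=(\fm{let}(y)=1),\qquad
\fm{Bit}_{i+1}(y)=\exists z\,(\fm{Step}(y,z)\wedge\fm{Bit}_i(z))
\]
have size linear in their index, and $\fm{Bit}_i(y)$ says that $f^i(y)$ has the
letter $1$.

To follow an orbit for exponentially many steps, let
$\fm{Reach}_0(y,z)=(y=z)\vee\fm{Step}(y,z)$ and
\begin{multline*}
\fm{Reach}_{k+1}(y,z)=\exists v\ \forall y'[y'=y\vee y'=v]\
\forall z'[z'=v\vee z'=z]\\
\bigl((y'=v\leftrightarrow z'\ne v)\to\fm{Reach}_k(y',z')\bigr).
\end{multline*}
This formula is local. Apart from the quantified variable, the bodies of its
three quantifiers have the free variables $\{y,z\}$, $\{v,z\}$ and $\{v,y'\}$.
The size of $\fm{Reach}_k$ is linear in $k$.

For a given $v$, the universal quantifiers require $\fm{Reach}_k(y,v)$ unless
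$y=v$, and $\fm{Reach}_k(v,z)$ unless $v=z$. Induction on $k$ therefore gives
the following, for large arguments.
\begin{enumerate}
\item[(R1)] If $\fm{Reach}_k(y,z)$ holds, then $z=f^j(y)$ for some $j\le2^k$.
\item[(R2)] If $j\le2^k$ and $y,f(y),\dots,f^j(y)$ are pairwise close, then
$\fm{Reach}_k(y,f^j(y))$ holds.
\end{enumerate}

\paragraph{Numbers as sets.}
Let $q\ge1$. The \emph{label} of a number $z$ is the word in $\{0,1\}^q$ whose
$i$-th bit is $1$ exactly if $f^i(z)$ has the letter $1$, for $1\le i\le q$.
Define
\[
\fm{In}(y,z)=z<\delta y\ \wedge\ y<\delta z\ \wedge\ \fm{Reach}_{2q}(y,z)\
\wedge\ \fm{let}(z)=\# .
\]
Let $T(m)\subseteq\{0,1\}^q$ be the set of labels of those $z$ close to $m$
that satisfy $\fm{In}(m,z)$. Thus every positive integer encodes a set, and no
test for well-formedness is needed.

\begin{lemma}\label{lem-sets}
For all sufficiently large $m$, depending on $q$, and for every
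$T\subseteq\{0,1\}^q$, there is an integer $m'$ with $m<m'<\delta m$ and
$T(m')=T$.
\end{lemma}

\begin{proof}
Concatenate the words $\#s$ for $s\in T$. The result has length at most
$(q+1)2^q\le2^{2q}$. Pad it with zeros to length $2^{2q}+1$, and let $m'$ be a
large member of the progression given by Lemma~\ref{lem-orbit}. The numbers
$f^j(m')$ with $j\le2^{2q}$ lie strictly between $m'/\delta$ and $\delta m'$,
so they are pairwise close. By (R1) and (R2), $\fm{In}(m',z)$ holds exactly if
$z$ is one of these numbers and has the letter $\#$. Hence $T(m')=T$.

There are finitely many sets $T$, and each of their progressions meets the
interval $(m,\delta m)$ once $m$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Let $\Phi$ be a closed second-order Boolean formula. Choose $n$ linear in
$|\Phi|$ so that, after renaming, its variables are among $Z_1,\dots,Z_n$ and
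have arity at most $n$. Let $q=2n$.

A word in $\{0,1\}^q$ \emph{belongs to} $Z_i$ if it begins with
$0^{i-1}10^{n-i}$. A set $T\subseteq\{0,1\}^q$ defines an interpretation $I_T$:
we let $Z_i(b_1,\dots,b_k)$ be true if $T$ contains a word that belongs to
$Z_i$ and has $b_1\dots b_k$ at the positions $n+1,\dots,n+k$. By changing only
words that belong to $Z_i$, we can give $Z_i$ any interpretation, and such a
change affects no other variable.

Let $\fm{Tag}_i(z)$ be the Boolean combination of
$\fm{Bit}_1(z),\dots,\fm{Bit}_n(z)$ which says that the label of $z$ belongs to
$Z_i$. Define
\begin{multline*}
\fm{Sub}_i(y,y')=\forall z\,\Bigl(\bigl(\fm{In}(y,z)\wedge\neg\fm{Tag}_i(z)\bigr)
\to{}\\
\exists z'\,\bigl(\fm{In}(y',z')\wedge
\bigwedge_{l=1}^q(\fm{Bit}_l(z)\leftrightarrow\fm{Bit}_l(z'))\bigr)\Bigr).
\end{multline*}
This formula is local, since the two bodies have the further free variables
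$\{y,y'\}$ and $\{y',z\}$. Suppose that $y$ and $y'$ are large and differ by a
factor smaller than $\delta$. If $\fm{In}(y,z)$ holds, then $z$ is close to $y$
and $y'$. If also $\fm{In}(y',z')$ holds, then $z'$ is close to $y'$ and $z$,
because $\eta=\delta^3$. So the quantifiers miss no relevant number. Thus
$\fm{Sub}_i(y,y')$ says that every word of $T(y)$ that does not belong to $Z_i$
is in $T(y')$.

We translate each subformula $\Psi$ of $\Phi$ into a local formula
$\Psi^\circ(y)$. The translation commutes with $\neg$ and $\wedge$, and
\begin{align*}
Z_i(Z_{i_1},\dots,Z_{i_k})^\circ(y)&=\exists z\,\Bigl(\fm{In}(y,z)\wedge
 \fm{Tag}_i(z)\wedge\bigwedge_{l=1}^k
 \bigl(\fm{Bit}_{n+l}(z)\leftrightarrow Z_{i_l}^\circ(y)\bigr)\Bigr),\\
(\exists Z_i\,\Psi)^\circ(y)&=\exists y'[y'<\delta y\wedge y'>\delta^{-1}y]\\
&\qquad\bigl(\fm{Sub}_i(y,y')\wedge\fm{Sub}_i(y',y)\wedge\Psi^\circ(y')\bigr).
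\end{align*}
Here $Z_{i_l}^\circ$ is given by the first line with $k=0$. In the second rule
$\Psi^\circ$ occurs only once, so $\Phi^\circ$ can be computed in polynomial
time.

We claim that, for all sufficiently large $m$, the formula $\Psi^\circ(m)$
holds exactly if $I_{T(m)}$ satisfies $\Psi$. For atoms this is the definition
of $I_{T(m)}$, and the Boolean cases are clear. In the quantifier case, the
guard and the two formulas $\fm{Sub}_i$ select the numbers
$m'\in(m/\delta,\delta m)$ such that $T(m')$ and $T(m)$ differ only in words
that belong to $Z_i$. By Lemma~\ref{lem-sets}, every set that differs from
$T(m)$ in this way equals $T(m')$ for such an $m'$. Since $m'>m/\delta$, the
induction hypothesis applies to all these numbers when $m$ is large enough.
This proves the claim.

As $\Phi$ is closed, it is true exactly if $\Phi^\circ(m)$ holds for infinitely
many $m$. The theorem now follows from Lemma~\ref{lem-translate} and
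Theorem~\ref{thm-so}.
\end{proof}

\section{Model Checking for Loops with Several Counters}\label{sec-machines}

A \emph{lasso machine} has $d$ counters with initial values in $\N$. Its
control graph is a path that leads into a cycle, and each edge adds a vector
from $\Z^d$ to the counters. Numbers are written in binary. We assume that no
counter becomes negative on the unique run. The sum of the vectors on the
cycle, called the \emph{effect}, then lies in $\N^d$. The rank of a vector is
the rank of its set of entries.

Following \cite{DS10}, \emph{freeze $\ltl$} over such a run has the control
states as propositions, the next modality, and the non-strict until modality.
For each counter $i$ and register $x$, the operator $\st ix$ stores the value
of counter $i$ in $x$, and the atom $\ts ix$ tests whether counter $i$ equals
$x$. Model checking asks whether the run satisfies a given closed formula.

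\begin{theorem}\label{thm-machines}
Model checking freeze $\ltl$ over lasso machines is in $\aexp$. It is in
$\pspace$ for two registers, and also for effects of rank at most one. For
every $\vec v\in\N^d$ of rank at least two, it is $\aexp$-complete with three
registers over the fixed one-state machine that starts in $\vec 0$ and
repeatedly adds $\vec v$.
\end{theorem}

\begin{proof}
Given a formula $\psi$, let $N=|\psi|+1$. Replace each configuration of the run
by a block of $N$ copies of the list of its $d$ counter values. Label all
positions of the block with the control state. For $0\le e<N$, also label the
first position of copy $e$ with a new proposition $h_e$. The result is a
multi-offset word whose offsets are the entries of the effect.

We translate a subformula $\varphi$ into a formula $\varphi^e$, to be evaluated
at the $h_e$-position of a block. Propositions and Boolean operators are kept,
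and
\begin{align*}
(\ts ix)^e&=\X^{i-1}(x=0),&
(\st ix\varphi)^e&=\X^{i-1}\,x.\X^{d-i+1}\varphi^{e+1},\\
(\X\varphi)^e&=\X^{Nd}\varphi^e,&
(\varphi_1\U\varphi_2)^e&=
 (h_{e+1}\to\varphi_1^{e+1})\U(h_{e+1}\wedge\varphi_2^{e+1}).
\end{align*}
In the last rule, the $h_{e+1}$-position of the current block still lies ahead,
so the strict modality simulates the non-strict one. By induction, the run
satisfies $\psi$ exactly if the word satisfies $\psi^0$. The upper bounds
follow from Theorem~\ref{thm-upper}.

For the lower bound, choose entries $a<b<c$ of $\vec v$ as in
Section~\ref{sec-hard}. The formulas constructed there are built from Boolean
operators, $\Diamond$, $\ts ax$, $\ts bx$, $\st bx$ and $\st cx$. Read
$\Diamond$ as $\X\F$, and let the superscripts name the counters with the
increments $a$, $b$ and $c$. Step $t$ of the run then behaves exactly like
round $t$ of $w_{a,b,c}$.
\end{proof}

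\section{Summary and Open Problems}

\begin{theorem}\label{thm-main}
Let $K\subseteq\N$ be a finite set that contains a positive number, and let
$r\in\{1,2,\dots\}\cup\{\infty\}$. With numbers encoded in binary, path
checking for $\tptl^r$ over multi-offset words with offsets in $K$ is
\begin{itemize}
\item in $\ptime$ if $|K|=1$ and $r=1$;
\item $\aexp$-complete if $\rank(K)\ge2$ and $r\ge3$;
\item $\pspace$-complete in all other cases.
\end{itemize}
\end{theorem}

\begin{proof}
For $|K|\ge2$, combine Theorems~\ref{thm-upper}, \ref{thm-mtl} and
\ref{thm-lower}. For $K=\{k\}$ we use three results of \cite{FLQ17}: over words
with a single offset, path checking is in $\ptime$ for $\tptl^1$ and in
$\pspace$ for $\tptl$, and over the word $0,1,2,\dots$ it is $\pspace$-hard for
$\tptl^2$. Multiplying all data values and constants by $k$ transfers the last
result to the offset $k$.
\end{proof}

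\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l}
offsets & $r=1$ & $r=2$ & $r\ge3$\\\hline
$|K|=1$ \cite{FLQ17} & in $\ptime$ & $\pspace$-compl. & $\pspace$-compl.\\
$|K|\ge2$, $\rank(K)\le1$ & $\pspace$-compl. & $\pspace$-compl. &
 $\pspace$-compl.\\
$\rank(K)\ge2$ & $\pspace$-compl. & $\pspace$-compl. & $\aexp$-compl.
\end{tabular}
\caption{Path checking for $\tptl^r$ with numbers in binary and offsets from a
finite set $K$ that contains a positive number.}
\label{tab}
\end{table}

The $\aexp$-complete case does not depend on the encoding, because its lower
bound uses a fixed word and no constant other than $0$. The $\pspace$ lower
bounds used for Table~\ref{tab} do rely on binary numbers. With unary numbers
and a fixed number of registers, a single offset gives a problem in $\ptime$
\cite{FLQ17}. We have not determined for which other sets of offsets this
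remains true.

Our bound for two registers uses that formulas are trees: the proof of
Lemma~\ref{lem-delta} charges the two registers to disjoint subformulas. We
leave open whether the problem stays in $\pspace$ when subformulas may be
shared.

\end{document}
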